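# When a Gaussian aggregation tree says nothing

Claude

*Autonomous unpublished manuscript*

### Free sub-portfolios in two-level trees and free pairs in arbitrary trees

## Abstract

An aggregation tree prescribes the joint law of the children of each node and leaves part of the full joint distribution open. We ask when it leaves everything open. Call a set of risks *free* if every copula of these risks occurs in some mildly tree dependent distribution.

For Gaussian trees (normal margins and normal copulas) we determine all free sets of risks in trees with two levels, and all free pairs in trees of any shape. In both cases a set is free as soon as its finitely many perfectly dependent copulas occur. This reduces to an explicit inequality. For a pair, the angles $\arccos|\rho|$ along the connecting path must add up to at least $\pi$.

The main step concerns normal vectors with an arbitrary covariance matrix. Suppose that this matrix dominates the covariance matrix of every coupling of given normal margins. Then each such coupling can be turned into exactly that normal law by adding normal noises, each of which is independent of the coupled vector.

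We also determine the worst-case expected shortfall of every linear portfolio in every Gaussian tree, and we show that the criterion for freeness fails for Student trees.

## 1 Introduction

How much does an aggregation tree know about risks that it never adds up directly? In the hierarchical model of Arbenz, Hummel and Mainik [2], risks are summed step by step, and one copula is chosen for each step. This determines the law of the total. It does not determine the joint law of the individual risks. The joint laws that fit the model are called *mildly tree dependent*, and a conditional independence assumption singles out one of them.

Derendinger [8] showed that the selected law changes with the design of the tree, and proposed to study the whole space of mildly tree dependent distributions. This space matters whenever a sub-portfolio cuts across the tree.

**Example 1.1.** An insurer has three lines of business. Each line consists of a Swiss risk of variance 2 and a foreign risk of variance 9, both normal and joined by the independence copula. The three line totals are joined by a normal copula with common correlation $1/2$.

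Under conditional independence the three Swiss risks are jointly normal with correlations $1/11$. We will see that without this assumption they can have *any* trivariate copula: a Clayton copula, a singular copula, or one under which each risk is a discontinuous function of the others. We will also see that this ceases to be true if the variance 9 is lowered by any amount.

Earlier work on the space of mild tree dependence concerns covariances. Bruneton [6] and Côté and Genest [7] study the shape of the tree and the conditionally independent law. In [8, Chapter 5] the range of a correlation is computed for three risks and found numerically for a symmetric tree of eight risks. For two risks this is the positive semidefinite completion problem on a cycle, which Barrett, Johnson and Tarazaga [4] solved in terms of angles.

Beyond covariances, Durante, Klement and Quesada-Molina [10] study the compatibility of three bivariate copulas, and Ansari and Rüschendorf [1] study extremal copulas in factor models. Presniakov and Tiskin [12] show that angles add, and saturate at $\pi$, under the Hecke product of copulas. Doan, Li and Natarajan [9] compute worst-case expected shortfall from overlapping marginals by linear programming.

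Bounds of this kind can show that the Fréchet bounds are reached. They do not show that the copulas in between are reached, and for Student trees some are not (Section 4.4). Our main results, Theorems 4.1 and 4.3, show that Gaussian trees behave differently in two situations: for arbitrary sets of risks in two-level trees, and for pairs in arbitrary trees. Once the perfectly dependent copulas occur, all copulas do. Both results rest on Theorem 3.1, which is proved by minimizing a relative entropy and applying Gaussian isoperimetry to the minimizer.

**Organisation of the paper.** Section 2 describes the model. Section 3 contains the theorem on adding noise. Section 4 applies it to the space of mildly tree dependent distributions. Section 5 concludes.

## 2 Hierarchical risk aggregation

This section fixes the terminology and collects two elementary constructions.

### 2.1 The Gaussian aggregation tree

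Let $\tau$ be a finite rooted tree. Each leaf $I$ carries a risk $X_I$, and each branching node $K$ carries the sum $X_K$ of the variables at its children. The *family* of $K$ consists of $K$ and its children.

In a *Gaussian tree* the leaves have centred normal laws, and the children of each branching node are joined by a normal copula. By induction from the leaves, the model prescribes a centred normal law for every family. We assume that every node has a positive standard deviation $\sigma_I$. The definition in [2] then takes the following form.

**Definition 2.1.** A random vector $(X_I)_{I\in\tau}$ is *mildly tree dependent* if every family has its prescribed law.

Such a vector need not be jointly normal.

**Definition 2.2.** Let $\mathscr A$ be a set of nodes. A law on $\mathbb R^{\mathscr A}$ *occurs* if it is the law of $(X_I)_{I\in\mathscr A}$ for some mildly tree dependent vector.

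- The set $\mathscr A$ is *free* if every law with margins $\mathcal N(0,\sigma_I^2)$ occurs.
- The *extremal laws* are the laws of $(\epsilon_I\sigma_IZ)_{I\in\mathscr A}$, where $\epsilon_I\in\{-1,1\}$ and $Z$ is standard normal.

Two nodes are *neighbours* if they lie in a common family. Their correlation $\rho$ is then fixed by the model, and we call $\arccos|\rho|\in[0,\pi/2]$ their *angle*. Any two nodes $I,J$ are joined by a unique shortest path of neighbours. We write $\Theta(I,J)$ for the sum of the angles along it.

### 2.2 Constructing mildly tree dependent vectors

The first construction is the classical gluing of marginals on an acyclic structure [14].

**Proposition 2.3.** *Let $\mathscr N$ be a non-empty set of nodes that is connected through neighbours. Suppose that variables $(X_I)_{I\in\mathscr N}$ are given and that, in each family, the members belonging to $\mathscr N$ have their prescribed joint law. Then these variables extend to a mildly tree dependent vector.*

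*Proof.* Take a family that meets $\mathscr N$ without being contained in it. Draw its missing members from their prescribed conditional law given the members already present.

A new node $J$ lies in at most one other family. Deleting $J$ disconnects the two families, so the other family meets the enlarged set only in $J$. The hypothesis therefore holds for the enlarged set, and we can repeat the step. $\square$

The same procedure works for any laws on the families that agree at shared nodes. If all laws involved are normal, the result is jointly normal.

Standardize the variables along a shortest path, and change signs so that consecutive correlations are non-negative. The result is a *chain*: a vector $(V_0,\dots,V_m)$ in which each pair $(V_{k-1},V_k)$ is standard bivariate normal with correlation $\cos\theta_k$, where $\theta_k\in[0,\pi/2]$. By Proposition 2.3, every chain with the angles of the path arises in this way.

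**Proposition 2.4.** *Let $\Theta=\theta_1+\dots+\theta_m$.*

1. *If $\Theta\le\pi$, every chain satisfies $\operatorname{corr}(V_0,V_m)\ge\cos\Theta$, and a jointly normal chain attains this bound.*
2. *There is always a jointly normal chain with $\operatorname{corr}(V_0,V_m)=\cos\min(\Theta,\pi/2)$.*

*Proof.* The inequality is the triangle inequality for angles in $L^2$. A jointly normal chain is given by $V_k=\langle e_k,G\rangle$, where $G$ is a standard normal vector and $e_0,\dots,e_m$ are unit vectors with consecutive angles $\theta_k$. Turning always in the same direction in a plane attains the bound.

For the second claim it remains to treat $\Theta>\pi/2$. Let $j$ be the first index with $\theta_1+\dots+\theta_j\ge\pi/2$, and put $\alpha=\theta_1+\dots+\theta_{j-1}$. Place $e_0,\dots,e_{j-1}$ as before. As $e_j$ turns around $e_{j-1}$ in $\mathbb R^3$, its angle with $e_0$ covers the interval $[|\alpha-\theta_j|,\alpha+\theta_j]$, which contains $\pi/2$. Choose $e_j\perp e_0$, and keep the remaining vectors in $e_0^\perp$. $\square$

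## 3 Adding noise to arbitrarily dependent normal risks

In this section there is no tree. Probability spaces are enlarged whenever needed.

**Theorem 3.1.** *Let $\Gamma$ be a $d\times d$ correlation matrix, let $c_1,\dots,c_d\in[0,1]$, and put $s_i=\sqrt{1-c_i^2}$. The following are equivalent.*

1. *For all $u\in\mathbb R^d$,*
$$\Big(\sum_{i=1}^d c_i|u_i|\Big)^2\le u^{T}\Gamma u. \tag{3.1}$$
2. *For every random vector $X$ with standard normal margins there are standard normal variables $Z_1,\dots,Z_d$, each of them independent of $X$, such that*
$$(c_iX_i+s_iZ_i)_{i\le d}\sim\mathcal N(0,\Gamma).$$

The left side of (3.1) is the largest possible variance of $\sum_i u_ic_iX_i$. So (3.1) says that $\Gamma$ dominates the covariance matrix of $(c_iX_i)_{i\le d}$ for every dependence structure.

If $X$ is jointly normal, one can simply add an independent normal vector. In general, the dependence between the $Z_i$ must vary with $X$ so as to cancel every non-normal feature of $X$.

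The implication from 2 to 1 is immediate. Take $X_i=\operatorname{sign}(u_i)Z$ with $Z$ standard normal and $\operatorname{sign}0=1$, and put $Y_i=c_iX_i+s_iZ_i$. Then $\sum_i c_i|u_i|=\operatorname{Cov}(Z,\langle u,Y\rangle)$, and the Cauchy–Schwarz inequality gives (3.1). The rest of this section proves the converse.

### Preliminaries

Write $\gamma$ for the standard Gaussian measure in any dimension, $H^1(\gamma)$ for its Sobolev space, $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $D(\cdot\|\cdot)$ for relative entropy. We use four classical facts, all of which can be found in [3]. Let $\nu=\mathcal N(m,s^2)$.

- *Gross's logarithmic Sobolev inequality.* If $\mu=g\nu$ is a probability measure and $\sqrt g$ is locally absolutely continuous, then $D(\mu\|\nu)\le\frac{s^2}2\int((\log g)')^2d\mu$.
- *Talagrand's inequality.* Under the quantile coupling of $\mu$ and $\nu$, the mean square difference is at most $2s^2D(\mu\|\nu)$.
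- *The isoperimetric inequality of Borell and Sudakov–Tsirelson.* A set with smooth boundary and Gaussian measure $t$ has Gaussian perimeter at least $\varphi(\Phi^{-1}(t))$.
- *De Bruijn's identity.* Let $T_t$ be the Ornstein–Uhlenbeck semigroup, and put $\operatorname{Ent}(p)=\int p\log p\,d\gamma$ for $0\le p\le1$. Then
$$\operatorname{Ent}(p)-\operatorname{Ent}(T_tp)=4\int_0^t\!\int|\nabla\sqrt{T_sp}|^2\,d\gamma\,ds.$$

**Reduction to a strict inequality.** We may assume that $\Gamma$ is invertible and that (3.1) holds with $r^2u^T\Gamma u$ on the right, for some $r<1$. Indeed, for $\delta>0$ the data $(\Gamma+\delta\,\mathrm{Id})/(1+\delta)$ and $c/(1+\delta)$ have these properties. The laws of the corresponding vectors $(X,Z_1,\dots,Z_d)$ are tight, and any weak limit as $\delta\to0$ solves the original problem. In particular we now have $c_i\le r$ and $s_i>0$.

Choose a basis $a_1,\dots,a_d$ of $\mathbb R^d$ with $\langle a_i,a_j\rangle=\Gamma_{ij}$, and let $b_1,\dots,b_d$ be the dual basis. For a standard normal vector $G$ put $Y_i=\langle a_i,G\rangle$, so that $Y\sim\mathcal N(0,\Gamma)$.

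Taking $u_i=\langle b_i,e\rangle$ in our assumption gives $\sum_i c_i|\langle b_i,e\rangle|\le r|e|$ for every $e\in\mathbb R^d$. By the spectral theorem, every positive semidefinite matrix $H$ therefore satisfies
$$\sum_i c_i|Hb_i|\le r\operatorname{tr}H,\qquad \sum_i\langle a_i,Hb_i\rangle=\operatorname{tr}H. \tag{3.2}$$

**The variational problem.** Fix $\varepsilon,\eta>0$. Choose a label $L$, which is a function of $X$ with finitely many values $k$, each of probability $\pi_k>0$. Put $m_{ik}=E[X_i\mid L=k]$. We take $L$ fine enough that
$$E(X_i-m_{iL})^2\le\eta^2\quad\text{for all }i.$$

A coupling of $L$ and $G$ is described by the functions $p_k(g)=P[L=k\mid G=g]$. They are subject only to
$$p_k\ge0,\qquad\sum_kp_k=1,\qquad\int p_k\,d\gamma=\pi_k.$$
We always take $X$ to be conditionally independent of $G$ given $L$.

Let $P_i$ be the law of $(L,Y_i)$. Let $Q_i$ be the law of $(L,c_im_{iL}+s_iZ)$, where $Z$ is an independent standard normal variable. With respect to counting measure times $\gamma$, their densities are
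$$p_{ik}(y)=E[p_k(G)\mid Y_i=y],\qquad q_{ik}(y)=\frac{\pi_k\,\varphi((y-c_im_{ik})/s_i)}{s_i\,\varphi(y)}.$$
The function $\log q_{ik}$ is a polynomial of degree at most two, with
$$(\log q_{ik})'(y)=c_i(m_{ik}-c_iy)/s_i^2.$$
We minimize
$$F(p)=\varepsilon\sum_k\operatorname{Ent}(p_k)+\sum_{i=1}^dD(P_i\|Q_i).$$

Two auxiliary results prepare the proof. The first is a known form of the isoperimetric inequality. Schrott [13] uses the same coarea argument to study couplings of normal margins.

**Auxiliary result 1.** *Let $G$ be a standard normal vector and $W$ a standard normal variable, with arbitrary dependence between them. Then $E[Wv(G)]\le E|\nabla v(G)|$ for every $v\in H^1(\gamma)$.*

*Proof.* By density we may take $v$ smooth with compact support. Every event $A$ satisfies $E[W1_A]\le\varphi(\Phi^{-1}(P[A]))$. Since $EW=0$,
$$E[Wv(G)]=\int_{\mathbb R}E[W1_{\{v(G)>t\}}]\,dt\le\int_{\mathbb R}\varphi\big(\Phi^{-1}(\gamma(v>t))\big)\,dt.$$
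For almost every $t$ the integrand is at most the Gaussian perimeter of $\{v>t\}$. By the coarea formula these perimeters integrate to $E|\nabla v(G)|$. $\square$

**Auxiliary result 2.** *The functional $F$ has a minimizer. It satisfies $p_k>0$ almost everywhere and $\sqrt{p_k},\sqrt{p_{ik}}\in H^1(\gamma)$. The variables*
$$S=(\nabla\log p_L)(G),\qquad f_i=\big(\log(q_{iL}/p_{iL})\big)'(Y_i)$$
*are square integrable, and*
$$E[S\mid G]=0,\qquad E[\langle a_i,S\rangle\mid L,Y_i]=\frac{c_i}{s_i^2}(m_{iL}-c_iY_i)-f_i, \tag{3.3}$$
$$f_i-E[f_i\mid G]=\varepsilon\langle b_i,S\rangle. \tag{3.4}$$

*Proof.* *Existence.* The admissible set is convex and weakly compact in $L^2(\gamma)$, and $F$ is convex and norm continuous on it. Hence a minimizer $p$ exists.

*Positivity.* Compare $p$ with $(1-t)p+t\pi$. By convexity, and by direct evaluation on the set $\{p_k=0\}$, the value of $F$ increases by at most
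$$O(t)+\varepsilon\pi_k\gamma(p_k=0)\,t\log t.$$
This is negative for small $t$ unless $\gamma(p_k=0)=0$.

*Regularity.* We compare $p$ with $T_tp$, as in the flow interchange method of [11]. This competitor is admissible, and its marginal densities are $T_tp_{ik}$. Their entropies do not exceed those of the $p_{ik}$. The terms
$$\int T_tp_{ik}\log q_{ik}\,d\gamma=\int p_{ik}\,T_t(\log q_{ik})\,d\gamma$$
change by $O(t)$, because $\log q_{ik}$ is a polynomial. Minimality therefore gives
$$\varepsilon\sum_k\big(\operatorname{Ent}(p_k)-\operatorname{Ent}(T_tp_k)\big)=O(t).$$
By de Bruijn's identity, $\sqrt{T_sp_k}$ is bounded in $H^1(\gamma)$ along a sequence $s\to0$. Hence $\sqrt{p_k}\in H^1(\gamma)$. It follows that $p_k\in H^1(\gamma)$ and that
$$E|S|^2=4\sum_k\int|\nabla\sqrt{p_k}|^2d\gamma<\infty.$$

We have $E[S\mid G]=\sum_k\nabla p_k(G)=0$. The component of $G$ orthogonal to $a_i$ is independent of $Y_i$, so
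$$p_{ik}'(y)=E[\langle a_i,\nabla p_k(G)\rangle\mid Y_i=y].$$
Dividing by $p_{ik}$ gives $(\log p_{iL})'(Y_i)=E[\langle a_i,S\rangle\mid L,Y_i]$. This proves (3.3), the square integrability of $f_i$, and $\sqrt{p_{ik}}\in H^1(\gamma)$.

*The first-order condition.* Put
$$\ell_k(g)=\varepsilon\log p_k(g)+\sum_i\log\frac{p_{ik}}{q_{ik}}(\langle a_i,g\rangle).$$
Let $k\ne l$, and let $\psi$ satisfy $|\psi|\le\min(p_k,p_l)$ and $\int\psi\,d\gamma=0$. Replace $(p_k,p_l)$ by $(p_k+t\psi,p_l-t\psi)$. All densities change by factors in $[1-|t|,1+|t|]$, so dominated convergence lets us differentiate $F$ at $t=0$. We obtain $\int\psi(\ell_k-\ell_l)\,d\gamma=0$. Thus $\ell_k-\ell_l$ is almost everywhere constant.

On almost every line parallel to a coordinate axis, all densities involved are locally absolutely continuous and almost everywhere positive. We may therefore differentiate this identity almost everywhere. It follows that
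$$\nabla\ell_L(G)=\varepsilon S-\sum_if_ia_i$$
is a function of $G$ alone. Subtracting its conditional expectation given $G$ and pairing with $b_i$ gives (3.4). $\square$

### Proof of Theorem 3.1

We work with the minimizer. Put
$$H=\varepsilon E[SS^T\mid G],\qquad h=E\operatorname{tr}H,\qquad v_i=E[f_i\mid G],\qquad R_i=(Ef_i^2)^{1/2}.$$
The matrix $H$ is positive semidefinite, and $h$ and $R_i$ are finite. Our aim is to show that the $R_i$ are small.

**Step 1: the pair $(X_i,Y_i)$ is nearly normal when $R_i$ is small.** Let $\Delta_i$ be the relative entropy of the law of $(X,Y_i)$ with respect to the law of $(X,c_iX_i+s_iZ)$, where $Z$ is independent of $X$. Since $X$ and $Y_i$ are conditionally independent given $L$,
$$E(Y_i-c_iX_i)^2=E(Y_i-c_im_{iL})^2+c_i^2E(X_i-m_{iL})^2.$$
Using this, and then the logarithmic Sobolev inequality for each value of $L$, we get
$$\Delta_i=D(P_i\|Q_i)+\frac{c_i^2E(X_i-m_{iL})^2}{2s_i^2}\le\frac{s_i^2R_i^2}2+\frac{\eta^2}{2s_i^2}. \tag{3.5}$$

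Under both laws the last coordinate is standard normal. Dropping the coordinates $X_j$ with $j\ne i$ and using the chain rule for relative entropy gives
$$E\,D\big(\operatorname{law}(X_i\mid Y_i)\,\big\|\,\mathcal N(c_iY_i,s_i^2)\big)\le\Delta_i.$$
Apply Talagrand's inequality conditionally on $Y_i$. It yields a standard normal variable $W_i$, independent of $Y_i$, with
$$\|X_i-c_iY_i-s_iW_i\|_{L^2}\le\sqrt{2s_i^2\Delta_i}\le s_i^2R_i+\eta. \tag{3.6}$$

**Step 2: isoperimetry on the hyperplanes $\{Y_i=y\}$.** Let $\Pi_i$ be the orthogonal projection onto $a_i^\perp$. The variable $f_i$ depends only on $(L,Y_i)$. So on almost every hyperplane $\{Y_i=y\}$, the function $v_i$ is a linear combination of the $p_k$ with constant coefficients. It belongs to the Gaussian Sobolev space of that hyperplane, and its gradient there is
$$\Pi_iE[f_iS\mid G]=\Pi_iHb_i.$$
The equality follows from (3.4) and $E[S\mid G]=0$.

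Given $Y_i$, both $W_i$ and $\Pi_iG$ are standard normal. Auxiliary result 1 therefore gives $E[W_iv_i]\le E|\Pi_iHb_i|$. By (3.4) we also have $\|f_i-v_i\|_{L^2}\le|b_i|\sqrt{\varepsilon h}$. Hence
$$E[W_if_i]\le E|\Pi_iHb_i|+|b_i|\sqrt{\varepsilon h}. \tag{3.7}$$

**Step 3: the main estimate.** By (3.4) and $E[S\mid G]=0$,
$$E\langle a_i,Hb_i\rangle=E[\langle a_i,S\rangle f_i].$$
We insert the second identity in (3.3) and use $E[X_i\mid L,G]=m_{iL}$. This gives
$$s_i^2\,E\langle a_i,Hb_i\rangle+s_i^2R_i^2=c_i\,E[(X_i-c_iY_i)f_i].$$
By (3.6) and (3.7), the right side is at most
$$c_is_i\,E|\Pi_iHb_i|+c_is_i^2R_i^2+\eta R_i+|b_i|\sqrt{\varepsilon h}.$$

Add $c_i^2E\langle a_i,Hb_i\rangle$ to both sides. Since $c_i^2+s_i^2=1$, every vector $x$ satisfies $c_i\langle a_i,x\rangle+s_i|\Pi_ix|\le|x|$. Therefore
$$E\langle a_i,Hb_i\rangle+(1-c_i)s_i^2R_i^2\le c_iE|Hb_i|+\eta R_i+|b_i|\sqrt{\varepsilon h}.$$
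Summing over $i$ and applying (3.2), we arrive at
$$(1-r)h+\sum_i(1-c_i)s_i^2R_i^2\le\eta\sum_iR_i+\sqrt{\varepsilon h}\sum_i|b_i|. \tag{3.8}$$

**Step 4: passing to the limit.** The left side of (3.8) is a positive definite quadratic form in $(\sqrt h,R_1,\dots,R_d)$, and the right side is linear in these quantities. Hence $R_i^2\le C(\eta^2+\varepsilon)$, where $C$ depends only on $\Gamma$, $c$ and $r$. By (3.5), $\Delta_i\to0$ as $\varepsilon,\eta\to0$.

The laws of $(X,Y)$ are tight, since the laws of $X$ and of $Y$ are fixed. Take a weak limit point. Under it $Y\sim\mathcal N(0,\Gamma)$. By Pinsker's inequality, each $(X,Y_i)$ has the law of $(X,c_iX_i+s_iZ)$. The variables $Z_i=(Y_i-c_iX_i)/s_i$ have the required properties. $\square$

## 4 The space of mildly tree dependent distributions

We now return to aggregation trees.

### 4.1 One risk from each line

Let $K_1,\dots,K_d$ be distinct children of one branching node of a Gaussian tree. We think of them as lines of business, and write $\Gamma$ for their correlation matrix. For each $i$ choose a leaf $I_i$ below or equal to $K_i$, and put
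$$\Theta_i=\Theta(I_i,K_i),\qquad c_i=\cos\min(\Theta_i,\pi/2).$$

**Theorem 4.1.** *If (3.1) holds, then $\{I_1,\dots,I_d\}$ is free. If $\Theta_i\le\pi/2$ for all $i$, the following are equivalent.*

1. *The set $\{I_1,\dots,I_d\}$ is free.*
2. *Its $2^{d-1}$ extremal laws occur.*
3. *Inequality (3.1) holds.*

*Proof.* Write the path from $I_i$ to $K_i$ as a chain. It starts at $V^i=\pm X_{I_i}/\sigma_{I_i}$, with a sign fixed by the model, and ends at $Y_i=X_{K_i}/\sigma_{K_i}$.

Assume (3.1), and give $(V^1,\dots,V^d)$ any law with standard normal margins. Theorem 3.1 provides $Y\sim\mathcal N(0,\Gamma)$ such that each $(V^i,Y_i)$ is bivariate normal with correlation $c_i$. This is the law of the endpoints of the chain in Proposition 2.4(2). Draw the interior of each chain from its conditional law given the endpoints. Proposition 2.3 extends the result to a mildly tree dependent vector. So the set is free.

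Clearly 1 implies 2. Now assume 2 and $\Theta_i\le\pi/2$ for all $i$. Given $u$, take a mildly tree dependent vector with $V^i=\operatorname{sign}(u_i)Z$. Proposition 2.4(1) gives $u_i\operatorname{Cov}(Z,Y_i)\ge c_i|u_i|$. Summing over $i$ and applying the Cauchy–Schwarz inequality gives (3.1). $\square$

This settles all sets of leaves in trees with at most two levels below the root. A set containing two siblings is never free, because their joint law is prescribed. Every other set has at most one leaf in each line. The condition $\Theta_i\le\pi/2$ is then automatic, and $c_i$ is the absolute correlation between the risk and its line total.

For invertible $\Gamma$, the identity $\sup_{u\ne0}\langle u,x\rangle^2/u^T\Gamma u=x^T\Gamma^{-1}x$ turns (3.1) into the finite test
$$\max_{\epsilon\in\{-1,1\}^d}\ \sum_{i,j}\epsilon_i\epsilon_jc_ic_j(\Gamma^{-1})_{ij}\le1. \tag{4.1}$$

**Example 4.2.** In a two-level tree, let the $d$ lines have common correlation $\rho\in[0,1)$, and let all $c_i$ equal $c$. Put $\kappa=1$ for odd $d$ and $\kappa=0$ for even $d$. Then (4.1) reads
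$$c^2\Big(d-\frac{\kappa\rho}{1+(d-1)\rho}\Big)\le1-\rho.$$
For $d=3$ and $\rho=1/2$ this is $c^2\le2/11$. In Example 1.1 we have $c^2=2/(2+9)$, which proves the claims made there.

This example cannot be reduced to independent lines followed by the addition of an independent normal vector. That would require a diagonal matrix $\Lambda\preceq\Gamma$ with $(\sum_i c|u_i|)^2\le u^T\Lambda u$ for all $u$. After averaging over permutations we may take $\Lambda=\lambda\,\mathrm{Id}$. Then $\lambda\le1/2$, and $u=(1,1,1)$ forces $c^2\le1/6<2/11$.

### 4.2 Two risks in an arbitrary tree

**Theorem 4.3.** *Let $I\ne J$ be nodes of a Gaussian tree. The following are equivalent.*

1. *The pair $\{I,J\}$ is free.*
2. *Both the comonotone and the countermonotone law occur.*
3. *$\Theta(I,J)\ge\pi$.*

*Proof.* Let $V_0,\dots,V_m$ be the chain along the shortest path. Clearly 1 implies 2. If 2 holds, then $V_m=-V_0$ is possible, and Proposition 2.4(1) gives 3.

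Assume 3. Let $j$ be the first index with $\theta_1+\dots+\theta_j\ge\pi/2$, and put
$$\alpha=\sum_{k<j}\theta_k,\qquad\beta=\theta_j,\qquad\omega=\min\Big(\frac\pi2,\sum_{k>j}\theta_k\Big).$$
These three angles lie in $[0,\pi/2]$, and $\alpha+\beta+\omega\ge\pi$.

Take $c=(\cos\alpha,\cos\omega)$ and $\Gamma_{12}=\cos\beta$. Expanding (3.1) shows that it is equivalent to
$$\sin\alpha\sin\omega\ge\cos\beta+\cos\alpha\cos\omega.$$
This says $\cos(\pi-\alpha-\omega)\ge\cos\beta$, which is true.

So for any law of $(V_0,V_m)$ with standard normal margins, Theorem 3.1 supplies a pair $(V_{j-1},V_j)$ with its prescribed law. Moreover, $(V_0,V_{j-1})$ and $(V_m,V_j)$ are bivariate normal with correlations $\cos\alpha$ and $\cos\omega$. Fill in the two remaining parts of the chain by Proposition 2.4(2), and apply Proposition 2.3. $\square$

There is an elementary argument when the path can be cut at a node into two parts of angle at least $\pi/2$ each. One makes that node independent of both ends, as in Brenier's construction of generalized flows [5]. Theorem 3.1 is what gives the exact threshold for all paths.

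**Example 4.4.** Consider the symmetric binary tree of [8, Section 5.2.2], with $2^\ell$ standard normal risks and normal copulas of common correlation $\rho=\cos\theta\in(-1,1)$. A child and its parent have angle $\theta/2$. Two siblings have angle $\min(\theta,\pi-\theta)$.

Take two leaves whose lowest common ancestor is $k\ge2$ levels above them. Then
$$\Theta=(k-1)\theta+\min(\theta,\pi-\theta),$$
so the pair is free exactly when
$$\rho\le\cos(\pi/k).$$
In the tree with eight risks, $\{X_1,X_3\}$ is free exactly for $\rho\le0$, and $\{X_1,X_8\}$ is free exactly for $\rho\le1/2$. Above these thresholds, Proposition 2.4(1) gives the smallest correlations as $2\rho^2-1$ and $4\rho^3-3\rho$. These are the lower bounds computed numerically in [8].

A leaf and the root form a free pair exactly when $\ell\theta\ge2\pi$. From that depth on, the tree places no restriction on the copula of a single risk and the total, which is the input for allocating capital to that risk.

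### 4.3 The worst case for a linear portfolio

When a set of risks is not free, one still wants to know the largest capital requirement compatible with the tree. This can be determined for every Gaussian tree.

Let $T=\sum_I w_IX_I$ be a linear form in the leaves. Write it as $T=\sum_KT_K$, where $K$ runs over the branching nodes and $T_K$ is a linear form in the children of $K$. Each $T_K$ is normal, with a standard deviation fixed by the model. Put
$$N(T)=\inf\sum_K\operatorname{sd}(T_K),$$
where the infimum is over all such decompositions.

**Theorem 4.5.** *In every Gaussian tree and for every level $\alpha\in(0,1)$, the largest expected shortfall of $T$ over all mildly tree dependent distributions is*
$$N(T)\,\frac{\varphi(\Phi^{-1}(\alpha))}{1-\alpha}.$$
*One jointly normal distribution attains it at all levels.*

*Proof.* The upper bound follows from the subadditivity of expected shortfall.

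The functional $N$ is a seminorm on the linear forms in the leaves. By the Hahn–Banach theorem there is a linear functional $z$ with $z(T)=N(T)$ and $|z|\le N$. In particular $z(T_K)^2\le\operatorname{Var}(T_K)$ for every linear form $T_K$ in the children of $K$. Hence, in each family,
$$\operatorname{Cov}(X_I,X_J)-z(X_I)z(X_J)$$
is a covariance matrix. The corresponding centred normal laws respect the summation rule and agree at shared nodes. Glue them into a normal vector $(\xi_I)$ as in Proposition 2.3.

Let $Z$ be an independent standard normal variable. Then $(z(X_I)Z+\xi_I)_{I\in\tau}$ is jointly normal and mildly tree dependent. Under this law $\operatorname{sd}(T)\ge\operatorname{Cov}(T,Z)=N(T)$, so the upper bound is attained. $\square$

The extremal law with signs $\epsilon$ occurs exactly when $N(\sum_{I\in\mathscr A}\epsilon_IX_I/\sigma_I)=|\mathscr A|$. So for pairs, and for sets of leaves in two-level trees, there is a dichotomy. Either the tree guarantees a diversification benefit for one of these finitely many portfolios, or it allows every copula.

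### 4.4 Non-Gaussian trees

The equivalence in Theorem 4.3 depends on normality. Take the tree of Example 4.4, but with Student $t_\nu$ margins and $t_\nu$ copulas of parameter $\rho\in(-1,1)$.

**Proposition 4.6.** *In this Student tree, two leaves whose lowest common ancestor is $k\ge2$ levels above them can be comonotone and can be countermonotone if $\rho\le\cos(\pi/k)$. Two leaves can never be independent, whatever their distance.*

*Proof.* Each family has the law of the corresponding Gaussian family multiplied by an independent factor $R=\sqrt{\nu/\chi^2_\nu}$. Multiplying a mildly tree dependent vector of the Gaussian tree by one such factor proves the first claim.

For the second claim, note that $t^\nu P[R>t]$ is bounded and tends to a constant $A>0$. Let $V_0,\dots,V_m$ be the variables along the path, scaled to have the $t_\nu$ law. Each pair $(V_{j-1},V_j)$ has the law of $R(G_1,G_2)$ for some standard bivariate normal $(G_1,G_2)$. For $\delta,\delta'>0$, dominated convergence gives
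$$\lim_{t\to\infty}t^\nu P\big[|V_{j-1}|>\delta t,\ |V_j|\le\delta't\big]=A\,E\big(|G_1/\delta|^\nu-|G_2/\delta'|^\nu\big)_+.$$
For fixed $\delta$, this limit tends to zero as $\delta'\to0$.

Put $\delta_0=1$, and choose $\delta_1,\dots,\delta_m$ successively so that the limits for the pairs $(\delta_{j-1},\delta_j)$ add up to less than $\frac12A\,E|G_1|^\nu$. Since $t^\nu P[|V_0|>t]\to A\,E|G_1|^\nu$, a union bound gives
$$\limsup_{t\to\infty}P\big[|V_m|\le\delta_mt\ \big|\ |V_0|>t\big]<\tfrac12.$$
Under independence this conditional probability would tend to one. $\square$

## 5 Conclusion

We asked when an aggregation tree leaves the dependence within a set of risks entirely open. For Gaussian trees with two levels, and for pairs in Gaussian trees of any shape, this happens exactly when the perfectly dependent laws occur. The infinite-dimensional question thus reduces to inequality (3.1), or to comparing a sum of angles with $\pi$. For a free set, every conclusion about its copula comes from the conditional independence assumption, or from another assumption added to the tree.

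One case remains open. For three or more risks in a deeper Gaussian tree, we have proved the equivalence only when their paths meet in a single family as in Theorem 4.1, with each $\Theta_i\le\pi/2$. We do not know whether the extremal laws decide freeness for all sets of leaves, even in binary trees.
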